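# Classification without Test Labels When the Label and Its Children Are Confounded

Claude

*Autonomous unpublished manuscript*

## Abstract

When the mechanism that generates a label changes at test time, it can be recovered from unlabeled data through children of the label whose class-conditional law, or mean, is invariant. A hidden common cause of the label and its children destroys this invariance, even if only the label is intervened on. We show that adaptation remains possible for binary labels, and we determine its cost. We assume that the children are an invertible function of a hidden input with an invariant law. The test label may depend on that input arbitrarily. For every such mechanism, we give a necessary and sufficient condition for identifying the test Bayes classifier. We also find the minimax excess risk over classes of VC dimension $d$, up to universal constants and the supervised term $\sqrt{d/n}$: learning a classifier from $n$ unlabeled samples is as hard as estimating the label frequency from $n/d$. The rate is attained by one weighted empirical risk minimization and extends sharply to approximate invariance. For additive children, we further show that a tail condition decides whether the hidden law may also change, and that identification fails with three labels.

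## 1 Introduction and Problem Formulation

A classifier is often trained in some environments and used in another, where the label is produced by a different rule. In each environment $e\in\mathcal E_{\rm train}\cup\{t\}$, let $Y^e$ be the label, $X^e$ its observed nondescendants, and $Z^e$ its observed descendants. We call $Z^e$ the *child*; it may be a vector. All three variables are observed in training, but only $W^t=(X^t,Z^t)$ is observed in the test environment $t$. We seek a classifier with small test risk
$$\mathsf R^t(h):=\mathsf P(h(W^t)\ne Y^t).$$
Except in Section 3.3, the label takes values in $\{0,1\}$.

Goddard and Xiang [1] treat arbitrary interventions on the label in a structural causal model (SCM). Their discrete invariant matching property (dIMP) asks that $\mathsf E[Z^e\mid X^e,Y^e]$ not depend on $e$, which yields a linear system for $\mathsf P(Y^t\mid X^t)$. They observe that a hidden cause of the label is harmless unless it also feeds the child.

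This work concerns that remaining case. Suppose, for instance, that a treatment decision $Y$ depends on an unrecorded condition that also drives the outcome $Z$. A new decision rule changes which patients fall in each class. Then $\mathsf P(Z\mid X,Y)$, its mean, and $\mathsf P(Y\mid X,Z)$ can all change, although only the label was intervened on. The following invariance survives.

**Definition 1 (Residual invariance).** Let $f(x,y,\cdot):\mathcal U\to\mathcal Z$ be a bijection for each $(x,y)$, and define the residual $U^e$ by $Z^e=f(X^e,Y^e,U^e)$. The environments are *residual invariant* if there is a law $F$ such that, for all $e$, $U^e\sim F$ and $U^e$ is independent of $X^e$.

The dependence between $U^e$ and $Y^e$ is unrestricted and may vary with $e$.

**Remark 1.** For a scalar child with positive conditional densities, invariance of $\mathsf P(Z\mid X,Y)$ implies Definition 1, with $f$ the conditional quantile function. The penalty used in [1] to select children compares residuals pooled over labels, so it checks a condition of this kind.

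Our main result, Theorem 4, gives the minimax excess risk for every pair $(f,F)$. It requires no smoothness, no parametric model and no limit on the strength of confounding, and it covers classifiers that use the child as well as $X$. Section 3 settles identification, and Section 4 develops the method and its analysis. Section 5 evaluates the rate in examples.

### 1.1 Test Risk via Matching Features

Let $\mu$ be the law of $X^t$, and let $(X,U)\sim\mu\otimes F$. Write $Z_y=f(X,y,U)$ and $W_y=(X,Z_y)$ for the features that would be seen under label $y$. Then $W_1=TW_0$ for the *counterfactual map*
$$T(x,z):=(x,T_xz),\qquad T_x:=f(x,1,\cdot)\circ f(x,0,\cdot)^{-1},$$
which is a bijection of $\mathcal W=\mathcal X\times\mathcal Z$. The loss of a classifier at the observed point $W=W_Y$ is
$$\mathbf 1\{h(W)\ne Y\}=h(W_0)+Y\,c_h(W_0),\qquad c_h(w):=1-h(w)-h(Tw).\tag{1}$$

If a function $\psi$ satisfies $\psi(Tw)-\psi(w)=1$, then $\mathsf E\psi(W^t)-\mathsf E\psi(W_0)=\mathsf P(Y^t=1)$ under any confounding. Such a *matching feature* counts labels without seeing them. In general one must trade bias against variance.

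**Definition 2 (Matching cost).** Let $\nu_y$ be the law of $W_y$, let $\nu=(\nu_0+\nu_1)/2$, and let $\|\cdot\|$ be the $L^2(\nu)$ norm. For $\varepsilon\ge0$, set
$$K(\varepsilon):=\inf_{\psi\in L^2(\nu)}\big\{\beta(\psi)+\varepsilon\|\psi\|\big\},\qquad \beta(\psi):=\mathsf E\,|\psi(W_1)-\psi(W_0)-1|.$$

This convex program does not involve the test label mechanism.

### 1.2 Structural Causal Models and Notation

Definition 1 describes exactly the laws generated by
$$Y^e\leftarrow f_Y^e(X^e,U,\epsilon^e_Y),\qquad Z^e\leftarrow f(X^e,Y^e,U),$$
with $X^e$, $U\sim F$ and $\epsilon_Y^e$ independent. The input $U$ collects the hidden confounders and the child's own noise. The child is *additive* if $f(x,y,u)=g(x,y)+u$ in $\mathbb R^k$, and we then write $\Delta(x)=g(x,1)-g(x,0)$.

A test environment is specified by $a(w)=\mathsf P(Y^t=1\mid W_0=w)$, an arbitrary measurable function into $[0,1]$. A quantity is *identified* if it agrees in any two test environments with the same law of $W^t$. All spaces are standard Borel, all maps are measurable, and hypothesis classes satisfy the usual measurability conditions. We write $T_\#$ for the push-forward by $T$. In the statements of results, $C$ is a universal constant.

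### 1.3 Related Works

The invariant matching property [2], the dIMP [1], label shift [3] and sparse joint shift [4, 5] all use unlabeled test data to follow a change in the label. For discrete labels, they rely on invariance of a class-conditional law or mean. The corrections for label interventions in [6] likewise use conditionally invariant components.

Proxy methods [7, 8] allow hidden confounding, but shift the law of the confounder and keep the label mechanism fixed. Other work on confounded domains seeks worst-case predictors [9, 10]. Tests of residual invariance appear in [11].

Definition 1 is the instrumental variable quantile model of Chernozhukov and Hansen [12], with the environment as the instrument and the label as the treatment. The counterfactual map, and its identification from labeled data, are due to Vuong and Xu [13]; Proposition 1 is a version of their result. Iterated maps are used for identification in [14, 15]. In these works the treatment is observed, whereas we must recover it.

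Our proofs use several known ideas: unbiased loss estimates [16], the duality between linear estimators and two-point bounds [17, 18], and Assouad's method [19]. Theorem 3 uses the hexagon flip from lozenge tilings and the ping-pong argument for Sanov's matrices. The main new steps are Proposition 2, which turns one matching feature into a risk estimate for every classifier, and Lemma 2, which turns an obstruction to counting labels into an obstruction to classifying.

## 2 How to Recover a Confounded Label? A Motivating Example

Let $Z=Y+U$, where $U\sim\mathcal N(0,10^2)$ has density $\varphi$. Suppose that $Y=\mathbf 1\{U>0\}$ in training and $Y=\mathbf 1\{U<0\}$ at test time. The label frequency and $\mathsf E Z$ are unchanged, so mean matching detects no shift. Yet the rule $\mathbf 1\{Z>1/2\}$, which is perfect in training, has test risk about $0.96$. The test Bayes risk is about $0.04$.

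Now let the test mechanism $a$ be arbitrary, and put $m=a\varphi$. Assigning label 1 moves mass one unit to the right, so the test density of $Z$ satisfies
$$q^t(z)-\varphi(z)=m(z-1)-m(z).$$
Summing over $z,z+1,\dots$ telescopes. For almost every $z$,
$$\mathsf P(Y^t=1\mid Z^t=z)=\frac{m(z-1)}{q^t(z)}=\frac1{q^t(z)}\sum_{j\ge0}\big(q^t-\varphi\big)(z+j).$$
The right side combines an invariant object with an unlabeled one, so it is an environment-label separation in the sense of [1]. It uses the test law along the whole orbit of $z$ under $T$.

**Variation 1: A recurrent effect.** Let $Z=(1-2Y)U$, where $U\sim\mathcal N(1,1)$ has density $\varphi$. Without confounding, the dIMP applies. With confounding, the mass $\min\{\varphi(u),\varphi(-u)\}$ can be given either label without changing the law of $Z$. Distinct means are therefore not enough.

**Variation 2: A noninvertible child.** Suppose that $(Z_0,Z_1)$ has a positive continuous density on $\mathbb R^2$, and that the label may depend on both coordinates. Moving a small uniform mass on $[0,1]^2$ from label 0 to label 1 leaves the law of $Z$ unchanged. Invertibility therefore cannot simply be dropped.

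## 3 Necessary and Sufficient Conditions under SCMs

For an invertible child, the recurrence in Variation 1 is the only obstruction. All proofs are in Appendix A.

**Theorem 1.** *Fix $(f,F,\mu)$. The following are equivalent.*

1. *The joint law of $(W^t,Y^t)$ is identified.*
2. *Any two test environments with the same law of $W^t$ share a Bayes classifier.*
3. *$\mathsf P(Y^t=1)$ is identified.*
4. *No nonzero measure $m$ satisfies $0\le m\le\nu_0$ and $T_\#m=m$.*
5. *$K(\varepsilon)\to0$ as $\varepsilon\to0$.*

By item 5, approximate matching features are necessary for adaptation as well as sufficient.

**Corollary 1.** *Suppose that the child is additive, or that it is scalar with every $T_x$ increasing. Then the conditions of Theorem 1 hold if and only if $\mathsf P(Z_1=Z_0)=0$.*

### 3.1 Identifying the Mechanism from Training Environments

Under confounding, regressing $Z$ on $(X,Y)$ does not recover $f$. Two training environments can do so, as far as we need it.

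**Proposition 1.** *Consider scalar children for which each $T_x$ is an increasing homeomorphism of $\mathbb R$ and $Z_0$ has a continuous distribution function given $X$. Let $\mu$ be absolutely continuous with respect to the laws of $X^1$ and $X^2$. Suppose that, for $\mu$-almost every $x$, the function*
$$z\mapsto\mathsf P(Z^1\le z,Y^1=0\mid X^1=x)-\mathsf P(Z^2\le z,Y^2=0\mid X^2=x)$$
*is constant on no interval. Then the two labeled laws determine $T_x$ and the law of $Z_0$ given $X=x$, for $\mu$-almost every $x$.*

If also $\mathsf P(Z_1=Z_0)=0$, two labeled environments and the unlabeled test law therefore determine the test Bayes classifier. For an additive child with $\mathsf EU=0$, one may instead solve the linear equations
$$\mathsf E[Z^e\mid X^e=x]=g(x,0)+\Delta(x)\,\mathsf P(Y^e=1\mid X^e=x),\qquad e=1,2.\tag{2}$$

### 3.2 When the Hidden Law Also Changes

The motivating model in [1] lets the noise law vary. We can allow this under confounding if the effect of the label varies with $X$, and the tails of $U$ then decide identification.

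**Theorem 2.** *Let the child be scalar and additive with $g$ known, and let the support of $\Delta(X^t)$ be $[\gamma,\Gamma]$ with $0<\gamma<\Gamma<\infty$. Let $\theta:[0,\infty)\to(0,\infty)$ be nonincreasing, with $r\theta(r)$ nondecreasing. Allow every test environment in which $U^t$ is independent of $X^t$ and $\mathsf E\exp\{|U^t|\theta(|U^t|)\}<\infty$. Then the joint law of $(W^t,Y^t)$ is identified if and only if*
$$\int_1^\infty\frac{\theta(r)}r\,dr=\infty.$$

Thus exponential tails suffice, while tails of order $\exp(-|u|^{0.99})$ do not.

### 3.3 Three or More Labels

Here $Y\in\{1,\dots,L\}$, Definition 1 holds, and we fix and suppress $X$.

**Theorem 3.** *In (a) and (b), let $Z=g_Y+U$, where $U$ has a positive continuous density $\varphi$ on $\mathbb R^k$.*

*(a) The law of $Y^t$ is identified if and only if $g_1,\dots,g_L$ are affinely independent.*

*(b) If they are affinely independent and $L\ge3$, there are two distinct test environments with the same law of $Z^t$. Every classifier has risk at least $1/2-5\delta$ above the Bayes risk in one of them, where*
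$$\delta=\max_{y,y'\le3}\int|\varphi(u+g_y)-\varphi(u+g_{y'})|\,du.$$

*(c) Let $L=3$ and $Z=A_YU$, with $U\sim\mathcal N(0,I_2)$ and*
$$A_1=I_2,\qquad A_2=\begin{pmatrix}1&\lambda\\0&1\end{pmatrix},\qquad A_3=\begin{pmatrix}1&0\\\lambda&1\end{pmatrix}.$$
*The joint law of $(Z^t,Y^t)$ is identified if and only if $|\lambda|\ge2$.*

By (a), the $L-1$ scalar children required in [1] are necessary when additive children are confounded. By (b), no number of them identifies the joint law. The cause is that translations commute, and (c) shows that noncommuting effects can restore identification.

## 4 Methods and Analysis

We return to binary labels. By (1), we need a feature whose increment under $T$ is $c_h$. We build one from any matching feature $\psi$.

Call $v$ an *upcrossing of level $s$* if $\psi(v)\le s<\psi(Tv)$. Define $v_s(w)$ as follows.

- If $0\le s<\psi(w)$, it is the first upcrossing of $s$ in the sequence $T^{-1}w,T^{-2}w,\dots$
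- If $\psi(w)\le s<0$, it is the first upcrossing of $s$ in the sequence $w,Tw,T^2w,\dots$

If there is no such upcrossing, set $c(v_s(w))=0$ for every function $c$. With an oriented integral, let
$$\psi_c(w):=\int_0^{\psi(w)}c(v_s(w))\,ds.$$

**Proposition 2.** *For every $c:\mathcal W\to[-1,1]$ and every $w$,*
$$|\psi_c(w)|\le|\psi(w)|,\qquad |\psi_c(Tw)-\psi_c(w)-c(w)|\le|\psi(Tw)-\psi(w)-1|.$$

So the bias and variance bounds for counting labels carry over to the risk of every classifier.

> **Algorithm 1: Orbit–Classifier**
>
> **Input:** $f$, a feature $\psi$, a class $\mathcal H$, test features $W_i=(X_i,Z_i)$, and residuals $U_i'$ of labeled training points, for $i\le n$.
>
> 1. Form $W_i'=(X_i,f(X_i,0,U_i'))$.
> 2. Draw $s_i$ uniformly between $0$ and $\psi(W_i)$, and set $V_i=v_{s_i}(W_i)$. Draw $V_i'$ from $W_i'$ in the same way. Terms with zero weight are omitted.
> 3. Return a minimizer $\hat h\in\mathcal H$ of
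> $$\widehat{\mathsf R}(h)=\frac1n\sum_{i=1}^n\Big[\psi(W_i)c_h(V_i)-\psi(W_i')c_h(V_i')+h(W_i')\Big].$$

Step 3 is a weighted classification problem on at most $5n$ points. No density is estimated.

### 4.1 Finite-Sample Analysis

We also allow invariance to hold only approximately, a direction proposed in [1]. Let $\mathcal P_\tau$ contain the test laws with $X^t\sim\mu$ for which $(X^t,U^t)$ has density $1+\xi$ with respect to $\mu\otimes F$, where $|\xi|\le1$ and $\int\xi^2\,d(\mu\otimes F)\le\tau^2$. Exact invariance is the case $\tau=0$. Define
$$\mathcal M(n,d,\tau):=\sup_{\mathrm{VC}(\mathcal H)\le d}\ \inf_{\hat h}\ \sup_{\mathcal P_\tau}\Big\{\mathsf E\,\mathsf R^t(\hat h)-\inf_{h\in\mathcal H}\mathsf R^t(h)\Big\}.$$
The learner knows $(f,F,\mu,\tau)$ and sees the training data and $n$ i.i.d. test features. It may return a classifier outside $\mathcal H$.

**Theorem 4.** *Fix any $(f,F,\mu)$. Let $1\le d\le n$, $0\le\tau\le1$ and $\varepsilon=\max\{\sqrt{d/n},\tau\}$.*

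*(a) For every $\psi\in L^2(\nu)$, every $\mathcal H$ of VC dimension at most $d$, and every test law in $\mathcal P_\tau$, Algorithm 1 satisfies*
$$\mathsf E\,\mathsf R^t(\hat h)\le\inf_{h\in\mathcal H}\mathsf R^t(h)+\underbrace{4\beta(\psi)}_{\text{matching error}}+\underbrace{C(1+\|\psi\|)\sqrt{d/n}}_{\text{sampling error}}+\underbrace{C(1+\|\psi\|)\,\tau}_{\text{lack of invariance}}.$$

*(b) If $\mu$ has no atoms, then*
$$\frac{K(\varepsilon)-\varepsilon}{60}\ \le\ \mathcal M(n,d,\tau)\ \le\ C\,K(\varepsilon).$$
*The lower bound holds even if $\mathcal H$ is known to contain the test Bayes classifier.*

*(c) The minimax mean absolute error for estimating $\mathsf P(Y^t=1)$ over $\mathcal P_0$ lies between $K(n^{-1/2})/8$ and $3K(n^{-1/2})$.*

Since $K(\varepsilon)\ge\varepsilon/2$, part (b) says that $\mathcal M+\varepsilon$ equals $K(\varepsilon)$ up to universal constants. The additive term is needed: if $\tau=0$ and $\nu_0\perp\nu_1$, the label can be read off the features.

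For $\tau=0$, the term $\varepsilon=\sqrt{d/n}$ is the usual agnostic rate with labeled data. Up to this term, (b) and (c) show that classifying from $n$ samples is as hard as counting labels from $n/d$. By Theorem 1, identification alone implies that every VC class is learnable, uniformly over all interventions on the label.

### 4.2 A Practical Variation: An Estimated Mechanism

Let $\hat g$ be fitted on separate training data, for example through (2), and let $\hat\Delta=\hat g(\cdot,1)-\hat g(\cdot,0)$.

**Corollary 2.** *Let the child be scalar and additive, with $\tau=0$. Suppose that $\mathsf EU^2\le\sigma^2$ and that $U$ has a unimodal density bounded by $B$. Suppose that $|\hat\Delta|\ge\gamma>0$ and $|\hat g-g|\le\zeta\le\gamma$ everywhere. Let $\mathcal H$ have VC dimension at most $d$, and let each $h(x,\cdot)$ be a step function with at most $r$ break points, where $r\ge1$. Run Algorithm 1 with $\hat g$ in place of $g$, residuals from one training environment, and*
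$$\psi(x,z)=\big\lfloor (z-\hat g(x,0))/\hat\Delta(x)\big\rfloor.$$
*Then*
$$\mathsf E\,\mathsf R^t(\hat h)-\inf_{h\in\mathcal H}\mathsf R^t(h)\le C\Big(1+\frac\sigma\gamma\Big)\sqrt{\frac dn}+Cr\Big(B+\frac1\gamma\Big)\zeta.$$

This version needs no knowledge of $F$ or $\mu$.

## 5 Worked Examples

Consider an additive child in $\mathbb R^k$, with $\mathsf EU=0$ and invertible covariance $\Sigma$. The feature
$$\psi(x,z)=\frac{\Delta(x)^\top\Sigma^{-1}(z-g(x,0))}{\Delta(x)^\top\Sigma^{-1}\Delta(x)}-\frac12\tag{3}$$
has $\beta(\psi)=0$ and $\|\psi\|^2=\frac14+\mathsf E[(\Delta^\top\Sigma^{-1}\Delta)^{-1}]$. When this is finite, Theorem 4(a) with $\tau=0$ gives the rate $\sqrt{d/n}$. The same rate holds for the scale effect $Z=2^YU$ with $U\sim\mathcal N(0,1)$, using $\psi=\log_2|z|$, although $Z_0$ and $Z_1$ have equal means.

**Corollary 3.** *Let $Z=g(X,0)+Y+U$, let $\mu$ have no atoms, and let $\tau=0$.*

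*(a) If $U\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge2$, and $n\ge4d$, then $\mathcal M\asymp\min\{1,\sigma\sqrt{d/n}\}$ with universal constants.*

*(b) If $U$ is Student-$t$ with $\alpha\in(0,2)$ degrees of freedom, then $\mathcal M\asymp(d/n)^{\alpha/(2+\alpha)}$ as $d/n\to0$, with constants depending on $\alpha$.*

For Cauchy noise, which has no mean to match, the optimal rate is $(d/n)^{1/3}$.

## 6 Conclusion and Discussion

A binary label can be predicted in a new environment without class-conditional invariance, even when its new mechanism reads the hidden input of its child. One convex program, the matching cost, decides both identification and the minimax rate.

Theorem 4 treats the child mechanism as known, and we have bounded the cost of estimating it only for scalar additive children. Theorems 2 and 3(c) concern identification, and their rates remain open. We report no numerical experiments.

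## A Proofs

### A.1 Two Lemmas

Let $p_y=d\nu_y/d\nu$, so that $p_0+p_1=2$. The measures $\nu_0$ and $\nu_1$ agree on the fixed points of $T$, so we take $p_0=p_1=1$ there. For bounded $b$, define
$$\partial b:=p_1\,(b\circ T^{-1})-p_0\,b.$$
This is the $\nu$-density of $T_\#(b\nu_0)-b\nu_0$. In the environment $a$, the measures $\mathsf P(W^t\in\cdot\,,Y^t=y)$ have $\nu$-densities
$$\ell_0=p_0(1-a),\qquad \ell_1=p_1\,(a\circ T^{-1}),\qquad\text{so that}\quad\ell_0+\ell_1=p_0+\partial a.\tag{4}$$

**Lemma 1.** *For $\varepsilon\ge0$, $K(\varepsilon)=\max\{\int b\,d\nu_0:\ |b|\le1,\ \|\partial b\|\le\varepsilon\}$.*

*Proof.* We have
$$\beta(\psi)+\varepsilon\|\psi\|=\max_{|b|\le1,\ \|\rho\|\le\varepsilon}\Big\{\int b\,d\nu_0+\int(\rho-\partial b)\psi\,d\nu\Big\}.$$
The pairs $(b,\rho)$ form a convex, weakly compact subset of $L^2(\nu_0)\times L^2(\nu)$. The objective is affine and continuous in $(b,\rho)$ and in $\psi$ separately. By Sion's minimax theorem, we may exchange the infimum over $\psi$ with the maximum. The inner infimum is then $-\infty$ unless $\rho=\partial b$. ∎

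A maximizer $b$ changes the labels while barely changing the features. It need not change the Bayes classifier, so we apply it to an environment in which the two labels are tied.

**Lemma 2.** *For $\varepsilon\ge0$, there are environments $a_\pm=a_0\pm b'/10$ with $|b'|\le1$, a set $J\subseteq\mathcal W$, and a function $\kappa$, such that:*

1. *$\partial b'=0$ on $J$, and $\|\partial b'\|\le3\varepsilon$;*
2. *off $J$, $\ell_y^\pm\ge0.4\,p_y$ for $y=0,1$;*
3. *on $J$, $\ell_1^\pm-\ell_0^\pm=\pm\kappa/5$, and $\int_J|\kappa|\,d\nu\ge(K(\varepsilon)-\varepsilon)/3$.*

*Proof.* Let $b$ attain the maximum in Lemma 1, and put $m=\min(p_0,p_1)$. Set $\kappa=p_0b$ where $p_0\le p_1$, and $\kappa=p_1(b\circ T^{-1})$ elsewhere. Then $|\kappa|\le m$ and $|\kappa-p_0b|\le|\partial b|$. Hence $\int|\kappa|\,d\nu\ge K(\varepsilon)-\varepsilon$.

A Borel graph of maximum degree 2 has a proper Borel 3-coloring [20]. Apply this to the graph joining $w$ to $Tw$ whenever $Tw\ne w$. Let $J$ be a color class carrying at least a third of $\int|\kappa|\,d\nu$. For $w\in J$, with $0/0=0$, set
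$$a_0(w)=1-\frac{m(w)}{2p_0(w)},\qquad a_0(T^{-1}w)=\frac{m(w)}{2p_1(w)},$$
$$b'(w)=\frac{\kappa(w)}{p_0(w)},\qquad b'(T^{-1}w)=\frac{\kappa(w)}{p_1(w)}.$$
The sets $J$ and $T^{-1}J$ meet only at fixed points, where these prescriptions agree. Elsewhere set $a_0=1/2$ and $b'=b$.

We have $a_\pm\in[0.4,1]$ on $J$, $a_\pm\in[0,0.6]$ on $T^{-1}J$, and $a_\pm\in[0.4,0.6]$ elsewhere. So for $w\notin J$, $a_\pm(w)\le0.6$ and $a_\pm(T^{-1}w)\ge0.4$, which gives item 2. On $J$, (4) gives $\ell_1^\pm=m/2\pm\kappa/10$ and $\ell_0^\pm=m/2\mp\kappa/10$. This proves item 3 and shows that $\partial b'=0$ there.

It remains to bound $\|\partial b'\|$. Put $\eta=b'-b$. For $w\in J$, only one of $b(w)$ and $b(T^{-1}w)$ is changed, up to null sets. It is the one weighted by $\max(p_0,p_1)(w)\ge1$, and the change has size $|\partial b|/\max(p_0,p_1)$. Therefore
$$\int\eta^2d\nu_0=\int_J\frac{(\partial b)^2}{\max(p_0,p_1)}\,d\nu\le\varepsilon^2.$$
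By Cauchy–Schwarz, $(\partial\eta)^2\le2\{p_1(\eta^2\circ T^{-1})+p_0\eta^2\}$. Thus $\|\partial\eta\|^2\le4\int\eta^2d\nu_0\le4\varepsilon^2$, and $\|\partial b'\|\le3\varepsilon$. ∎

### A.2 Proofs of Theorem 1, Corollary 1 and Proposition 1

*Theorem 1.* Item 1 implies items 2 and 3.

(3)⇒(4): If $m$ violates item 4, then $a=0$ and $a=dm/d\nu_0$ have the same feature law by equation (4), but different label frequencies.

(4)⇒(1): If $a$ and $a'$ have the same feature law, then $(a-a')\nu_0$ is $T$-invariant. Since $T$ is a bijection, so is $|a-a'|\nu_0\le\nu_0$. Hence $a=a'$ almost everywhere.

(5)⇒(4): By definition $K(\varepsilon)\downarrow K(0)$. By Lemma 1, $K(0)\ge m(\mathcal W)$ for every invariant $m$ with $0\le m\le\nu_0$.

(2)⇒(5): If $K(0)>0$, Lemma 2 with $\varepsilon=0$ gives two environments with the same feature law. Their Bayes labels are unique and opposite on $J\cap\{\kappa\ne0\}$, which has positive probability. ∎

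*Corollary 1.* The restriction of $\nu_0$ to the fixed points of $T$ is invariant, which proves necessity. For sufficiency, let $G(x,z)=\arctan(\Delta(x)^\top z)$ in the additive case, and $G(x,z)=\operatorname{sign}(T_xz-z)\arctan z$ in the increasing case. In the latter case the sign is constant along orbits. In both cases $G$ is bounded, and $G\circ T>G$ off the fixed points. An invariant $m\le\nu_0$ satisfies $\int(G\circ T-G)\,dm=0$, so $m=0$. ∎

*Proposition 1.* Fix $x$. In both environments,
$$\mathsf P(Z_0\le z\mid x)=\mathsf P(Z^e\le z,Y^e=0\mid x)+\mathsf P(Z^e\le T_xz,Y^e=1\mid x).\tag{5}$$
Let $G_y(z)$ be the difference of $\mathsf P(Z^e\le z,Y^e=y\mid x)$ between them. Then $G_0=-G_1\circ T_x$.

If $T_x'$ is another solution, then $\chi=(T_x')^{-1}\circ T_x$ satisfies $G_0\circ\chi=G_0$. Suppose $\chi$ is not the identity, and take a maximal open interval without fixed points. The iterates of $\chi$ or $\chi^{-1}$ carry every point of it toward its left endpoint, possibly $-\infty$. Since $G_0$ is continuous and has a limit at $-\infty$, it is constant on the interval, a contradiction. So $T_x$ is determined, and (5) gives the law of $Z_0$. ∎

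### A.3 Proof of Theorem 2

We use two classical results.

- **Beurling** [21, Ch. VII]. If a finite signed measure $S$ satisfies $\int_1^\infty r^{-2}\log\big(1/|S|([r,\infty))\big)\,dr=\infty$, and its Fourier transform vanishes on an interval, then $S=0$.
- **Ingham** [22]. If $\theta_1>0$ is nonincreasing and $\int_1^\infty\theta_1(r)\,dr/r<\infty$, then every interval supports a nonzero continuous function whose Fourier transform is $O(e^{-|u|\theta_1(|u|)})$.

Suppose the integral in the theorem diverges. Whatever the label mechanism,
$$\mathsf E\Big[\exp\Big(2\pi i\,\frac{Z^t-g(X^t,0)}{\Delta(X^t)}\Big)\,\Big|\,X^t\Big]=\widehat{F^t}\Big(\frac{2\pi}{\Delta(X^t)}\Big),$$
where $F^t$ is the law of $U^t$. By continuity, $\widehat{F^t}$ is identified on $[2\pi/\Gamma,2\pi/\gamma]$. The difference $S$ of two candidates for $F^t$ has $|S|([r,\infty))=O(e^{-r\theta(r)})$, so $S=0$ by Beurling's theorem. Corollary 1 then identifies the joint law.

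Suppose the integral converges, so that $\theta(r)\to0$. Let $\theta_1(r)=2\theta(r)+(1+r)^{-1/2}$ and $E(r)=e^{-r\theta_1(r)}$, which is nonincreasing. By Ingham's theorem, after taking a real or imaginary part, there is a real $s\ne0$ with $|s(u)|\le E(|u|)$ and spectrum in $\{\pi/(2\Gamma)\le|\omega|\le\pi/\Gamma\}$. In particular $\int s=0$.

For $\delta\in[\gamma,\Gamma]$, let $A_\delta s=(s+s(\cdot-\delta))/2$. On this spectrum, the multiplier of $A_\delta$ has modulus at most $\rho=\cos(\pi\gamma/(4\Gamma))<1$. So $\|A_\delta^js\|_\infty=O(\rho^j)$ uniformly in $\delta$, and
$$b_\delta:=\frac12\sum_{j\ge0}A_\delta^js\qquad\text{solves}\qquad b_\delta-b_\delta(\cdot-\delta)=s.$$
For $j\le|u|/(2\Gamma)$ we also have $|A_\delta^js(u)|\le E(|u|/2)$. Hence $|s|$ and all $|b_\delta|$ are bounded by one multiple of the density
$$\varphi(u)\propto(1+|u|)E(|u|/2)+\rho^{|u|/(2\Gamma)}.$$
This density satisfies the moment condition, because $\theta(r/2)\ge\theta(r)$ and $\theta(r)\to0$.

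In the first environment, let $U$ have density $\varphi$, and give label 1 to the part $\varphi/2$. In the second, let $U$ have density $\varphi+\eta s$, and give label 1 to the part $\varphi/2+\eta b_{\Delta(x)}$. Both are valid for small $\eta>0$. The conditional densities of $Z-g(x,0)$ differ by $\eta\{s+b_\delta(\cdot-\delta)-b_\delta\}=0$, where $\delta=\Delta(x)$. The joint laws differ because $b_\delta\ne0$. ∎

### A.4 Proof of Theorem 3

For two environments, let $S_y$ be the difference of the measures $\mathsf P(U\in\cdot\,,Y=y)$, so that $\sum_yS_y=0$. In (a) and (b), translate $Z$ so that $g_1=0$.

(a) The feature laws agree exactly when
$$\sum_{y\ge2}(e^{i\omega^\top g_y}-1)\widehat S_y(\omega)=0\quad\text{for all }\omega.\tag{6}$$
Dividing by $|\omega|$ and letting $\omega\to0$ along rays gives $\sum_{y\ge2}S_y(\mathbb R^k)g_y=0$. Under affine independence, every $S_y(\mathbb R^k)$ therefore vanishes.

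Conversely, suppose $\sum_{y\ge2}\alpha_yg_y=0$ with $\alpha\ne0$. Let $B_y$ be the uniform law on the segment $[0,g_y]$, so that $e^{i\omega^\top g_y}-1=i\omega^\top g_y\widehat B_y(\omega)$. Fix a bounded density with compact support. For $y\ge2$, let $S_y$ be $\alpha_y$ times its convolution with all $B_{y'}$, $y'\ne y$. Put $S_1=-\sum_{y\ge2}S_y$. Then (6) holds and $S_y(\mathbb R^k)=\alpha_y$. Adding a small multiple of $(S_y)$ to the environment with independent uniform labels changes the law of $Y$ but not that of $Z$.

(b) Choose a linear functional $l$ with $l(g_y)=y-1$ for $y\le3$, and let $D=\{v:\lfloor l(v)\rfloor\in3\mathbb Z\}$. Read the labels $1,2,3$ cyclically. The three sets $D+g_y$ partition $\mathbb R^k$, and so do the three sets $D+g_y+g_{y+1}$. Put $m(v)=\min_{y\le3}\varphi(v+g_y)$ and $M=3\int_Dm>0$. Then
$$1-M=\sum_{y\le3}\int_D\big(\varphi(v+g_y)-m(v)\big)\,dv\le3\delta.$$

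Given $U=v+g_y$ with $v\in D$, toss a coin with success probability $m(v)/\varphi(U)$. On success, the first environment assigns label $y+1$ and the second assigns $y-1$. On failure, both assign label 1.

Successes put density $m(v)$ at $v+g_y+g_{y+1}$ in both environments, with label $y+1$ in the first and label $y$ in the second. So the feature laws agree and the joint laws differ. The two risks of any classifier sum to at least $M$, while each Bayes risk is at most $1-M$. One of the two excess risks is therefore at least $3M/2-1\ge1/2-5\delta$.

(c) If $|\lambda|<2$, then $A_3^{-1}A_2$ has determinant 1 and trace $2-\lambda^2$. It is the identity for $\lambda=0$ and is conjugate to a rotation otherwise. It thus preserves the uniform law on a filled ellipse. Taking $S_1=0$ and $S_2=-S_3$ equal to a small multiple of that law shows that identification fails.

Let $|\lambda|\ge2$, and suppose the feature laws agree. Then $\sum_{y=2,3}(A_{y\#}S_y-S_y)=0$. The inequality $|A_2^{\pm1}z|<|z|$ can hold for only one sign, and it forces $|z_2|<|z_1|$. Likewise, $|A_3^{\pm1}z|<|z|$ can hold for only one sign, and it forces $|z_1|<|z_2|$. So at most one of these four maps shortens $z$. When one does, call the image $\pi(z)$.

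Split $S_y=S_y^\uparrow+S_y^\downarrow$ according to whether $A_y$ lengthens or shortens the point; ties have measure zero. Set
$$Q=\sum_{y=2,3}\big(A_{y\#}S_y^\uparrow-S_y^\downarrow\big).$$
Its four terms live on the disjoint sets where $\pi$ equals $A_y^{-1}$ or $A_y$. Moreover,
$$Q-\pi_\#Q=\sum_{y=2,3}(A_{y\#}S_y-S_y)=0.$$
Hence $|Q|\le\pi_\#|Q|$, with equality because the total masses agree. Since $|\pi(z)|<|z|$, integrating $e^{-|z|}$ gives $Q=0$. All four terms vanish, so every $S_y=0$. ∎

### A.5 Proof of Proposition 2

The first bound is immediate. For the second, write $\psi_c=\int_{\mathbb R}I_s\,ds$, where
$$I_s(w)=\begin{cases}c(v_s(w))\,\mathbf 1\{\psi(w)>s\},&s\ge0,\\-c(v_s(w))\,\mathbf 1\{\psi(w)\le s\},&s<0.\end{cases}$$
There are three cases for $I_s(Tw)-I_s(w)$.

- If $\psi(w)\le s<\psi(Tw)$, it equals $c(w)$. Indeed, $v_s(Tw)=w$ when $s\ge0$, and $v_s(w)=w$ when $s<0$.
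- If $\psi(w)$ and $\psi(Tw)$ are both above $s$, or both at most $s$, it is zero. Either both indicators vanish, or both searches have the same outcome because $w$ is not an upcrossing.
- If $\psi(Tw)\le s<\psi(w)$, only one indicator is nonzero, so its modulus is at most 1.

Put $D=\psi(Tw)-\psi(w)$. If $D\ge0$, then $\psi_c(Tw)-\psi_c(w)=Dc(w)$, and the error is at most $|D-1|$. If $D<0$, the error is at most $|D|+1=|D-1|$. ∎

### A.6 Proof of Theorem 4

(a) In this part, let $W_0=(X^t,f(X^t,0,U^t))$. Its density with respect to $\nu_0$ is at most 2, and is within $\tau$ of 1 in $L^2(\nu_0)$. Put $\Phi_h=h-\psi_{c_h}$. By (1) and Proposition 2,
$$\big|\mathbf 1\{h(W^t)\ne Y^t\}-\psi_{c_h}(W^t)-\Phi_h(W_0)\big|\le|\psi(TW_0)-\psi(W_0)-1|.\tag{7}$$
Since $W_i'\sim\nu_0$, averaging over the random levels gives $\mathsf E\widehat{\mathsf R}(h)=\mathsf E\psi_{c_h}(W^t)+\int\Phi_h\,d\nu_0$. Using $|\Phi_h|\le1+|\psi|$ and Cauchy–Schwarz,
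$$|\mathsf E\widehat{\mathsf R}(h)-\mathsf R^t(h)|\le2\beta(\psi)+\tau(1+\sqrt2\|\psi\|).$$

For fixed points $v_i$, fixed weights $\alpha_i$, and independent uniform signs $\epsilon_i$, the VC covering bound and Dudley's inequality [23, Thm. 2.6.4, Cor. 2.2.8] give
$$\mathsf E\sup_{h\in\mathcal H}\Big|\sum_i\epsilon_i\alpha_ih(v_i)\Big|\le C\Big(d\sum_i\alpha_i^2\Big)^{1/2}.$$
The summands of $\widehat{\mathsf R}$ are i.i.d. Each consists of a term free of $h$ and five weighted evaluations of $h$. Also $\mathsf E\psi(W^t)^2\le4\|\psi\|^2$ and $\mathsf E\psi(W_i')^2\le2\|\psi\|^2$. Symmetrization and Jensen's inequality yield
$$\mathsf E\sup_h|\widehat{\mathsf R}(h)-\mathsf E\widehat{\mathsf R}(h)|\le C(1+\|\psi\|)\sqrt{d/n}.\tag{8}$$
The excess risk is at most $2\sup_h|\widehat{\mathsf R}(h)-\mathsf R^t(h)|$, which proves (a).

(b) *Upper bound.* We have $\beta(\psi)\ge1-2\|\psi\|$ and $\beta(\psi)\ge0$, so $K(\varepsilon)\ge\varepsilon/2$. Now minimize over $\psi$ in (a).

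*Lower bound when $\varepsilon=\sqrt{d/n}$.* Take the objects of Lemma 2. As $\mu$ has no atoms, we can partition $\mathcal W$ into cylinders $D_j=\mathcal X_j\times\mathcal Z$, $j\le d$, with $\int_{D_j}(\partial b')^2d\nu\le9\varepsilon^2/d$. Each $D_j$ is $T$-invariant. For $\omega\in\{\pm\}^d$, use the mechanism $a_{\omega_j}$ on $D_j$. Let $\mathcal H$ contain one Bayes classifier for each $\omega$. It has at most $2^d$ members, so its VC dimension is at most $d$.

If $\omega$ and $\omega'$ differ only in coordinate $j$, their feature densities differ by $\pm\partial b'/5$ on $D_j\setminus J$ and agree elsewhere. Both densities are at least $0.8$ off $J$. Their $\chi^2$ divergence is therefore at most
$$\frac{9\varepsilon^2/d}{25\cdot0.8}=\frac{0.45}n.$$
By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. The training data do not depend on $\omega$.

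The excess over the Bayes risk is a sum of nonnegative contributions from the cells. By item 3 of Lemma 2, for any classifier, the contributions of $D_j$ under $\omega$ and $\omega'$ add up to at least $\frac15\int_{J\cap D_j}|\kappa|\,d\nu$. Averaging over $\omega$, every learner has expected excess risk at least
$$\sum_j\frac12\Big(1-\frac12\Big)\frac15\int_{J\cap D_j}|\kappa|\,d\nu\ge\frac{K(\varepsilon)-\varepsilon}{60}.$$

*Lower bound when $\varepsilon=\tau$.* Start from $a_\pm$ and put $\eta=\partial b'/10$, so that $|\eta|\le0.2$. Subtract $\pm\eta$ from $\ell_0^\pm$ where $p_0\ge p_1$, and from $\ell_1^\pm$ elsewhere. Nothing changes on $J$. Off $J$, the densities stay nonnegative by item 2. Both new laws have the feature law of the environment $a_0$, so in particular $X^t\sim\mu$.

Under these laws, $W_0$ has density $1+\xi$ with respect to $\nu_0$, where
$$\xi=\mp\Big[\frac{\eta\mathbf 1\{p_0\ge p_1\}}{p_0}+\frac{\eta\mathbf 1\{p_0<p_1\}}{p_1}\circ T\Big].$$
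Thus $|\xi|\le0.4$ and $\int\xi^2d\nu_0\le2\|\eta\|^2\le\tau^2$, so both laws lie in $\mathcal P_\tau$. They cannot be distinguished, and by item 3 every learner has expected excess risk at least $(K(\varepsilon)-\varepsilon)/30$ in one of them. Take $\mathcal H$ to consist of their Bayes classifiers.

(c) The estimator $\frac1n\sum_i(\psi(W_i)-\psi(W_i'))$ has bias at most $\beta(\psi)$ and standard deviation at most $2\sqrt2\|\psi\|/\sqrt n$. This gives the upper bound.

For the lower bound, take $b$ from Lemma 1 with $\varepsilon=n^{-1/2}$, and compare the environments $1/2\pm b/4$. Their label frequencies differ by $K(\varepsilon)/2$. Their feature densities are $1\pm\partial b/4\ge1/2$, with $\chi^2$ divergence at most $1/(2n)$. The samples are within $1/2$ in total variation, and the two-point bound gives $K(\varepsilon)/8$. ∎

### A.7 Proofs of Corollaries 2 and 3

*Corollary 2.* Define $T$, $c_h$ and $\Phi_h$ from $\hat g$. Then $\psi\circ T-\psi=1$, so (7) is an exact identity when $W_0$ is formed from $\hat U=Z-\hat g(X,Y)$. All fitted residuals are within $\zeta$ of the true ones. The weights are therefore at most $3+|U|/\gamma$ in modulus, and the argument for (8) gives the first term.

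For the bias, view $\Phi_h$ as a function of $(x,u)$ through $z=\hat g(x,0)+u$. The bias is $\mathsf E\Phi_h(X,\hat U')-\mathsf E\Phi_h(X,\hat U)$. Since $(X,U')$ and $(X,U)$ have the same law, its modulus is at most
$$2\,\mathsf E\sup_{|v|\le\zeta}|\Phi_h(X,U+v)-\Phi_h(X,U)|.$$
For this integer-valued $\psi$,
$$\psi_c=\sum_{i\ge1}(c\mathbf 1_{\psi\ge0})\circ T^{-i}-\sum_{i\ge0}(c\mathbf 1_{\psi<0})\circ T^i.$$
For fixed $x$, each of $h$, $c_h\mathbf 1_{\psi\ge0}$ and $c_h\mathbf 1_{\psi<0}$ is a step function bounded by 1, with $O(r)$ break points. A break point $u_0$ contributes at most $2\,\#\{i\in\mathbb Z:|U-u_0-i\hat\Delta(x)|\le\zeta\}$ to the supremum. The unimodal density $\varphi$ of $U$ satisfies $\sum_i\varphi(u+i\hat\Delta(x))\le2B+1/\gamma$. The expected count is thus at most $2\zeta(2B+1/\gamma)$, which gives the second term. ∎

*Corollary 3.* Center $z$ by $g(x,0)$, and let $\varphi$ be the density of $U$.

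(a) The features (3) and $\psi=0$ give $K(\varepsilon)\le\min\{1,\varepsilon\sqrt{\sigma^2+1/4}\}$. For the reverse bound,
$$\|p_1-p_0\|^2\le4\int\Big(\sqrt{\varphi(z-1)}-\sqrt{\varphi(z)}\Big)^2dz=8\big(1-e^{-1/(8\sigma^2)}\big)\le\sigma^{-2}.$$
So the constant $b=\min\{1,\sigma\varepsilon\}$ is feasible in Lemma 1. Apply Theorem 4(b), noting that $\min\{1,\sigma\varepsilon\}\ge2\varepsilon$.

(b) Here $\varphi(u)\asymp(1+|u|)^{-1-\alpha}$. For $R\ge2$, clipping $z$ to $[-R,R]$ gives a feature with $\beta(\psi)=O(R^{-\alpha})$ and $\|\psi\|=O(R^{1-\alpha/2})$. Conversely, let
$$b(u)\varphi(u)=cR^{-1-\alpha}\big(1-|u-2R|/R\big)_+$$
with a small constant $c>0$. Then $|b|\le1$ and $\int b\,d\nu_0=cR^{-\alpha}$. Unit increments of $b\varphi$ are at most $cR^{-2-\alpha}$, and they are supported on $[R,3R+1]$. Hence $\|\partial b\|^2=O(R^{-2-\alpha})$.

Taking $R$ to be a large multiple of $\varepsilon^{-2/(2+\alpha)}$ gives $K(\varepsilon)\asymp\varepsilon^{2\alpha/(2+\alpha)}$. This dominates $\varepsilon$ as $\varepsilon\to0$, and Theorem 4(b) completes the proof. ∎
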